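# Sharp bounds on relaxation and inertia for iterative projected gradient steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Nguyen proposed a relaxed inertial projected gradient algorithm for factorizing completely positive matrices. Their analysis applies to any objective with curvature between $-\ell$ and $L$ on a convex compact set. We determine the exact convergence threshold for this class. Let the step size be $1/L$, the relaxation parameter be $\rho\in(0,1]$, and the inertial parameters $\alpha_k\in[0,1/\rho]$ converge to $\alpha$. If $\alpha+1-1/\rho<\sqrt{L/(L+\ell)}$, then all cluster points are critical, and the iterates converge for semialgebraic data. If the opposite strict inequality holds, then for some polynomial objective on a polytope in $\mathbb R^4$, and an open set of starting points, the iterates approach a cycle containing no critical point. Thus the upper bound on $\rho$ of Boţ and Nguyen, and the extrapolation threshold of Wen, Chen and Pong, are optimal for this class. The lower bound on $\rho$ can be deleted for the factorization problem. We also find the exact thresholds for shorter steps, for quadratic objectives and, with steps below $1/L$, for nonconvex compact sets.

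**Key Words.** projected gradient algorithm, relaxation, inertia, nonconvex optimization, periodic orbit, completely positive matrices

**AMS subject classification.** 15A23, 65K10, 90C26, 90C30

## 1 Introduction

To factorize a nonzero completely positive matrix $A\in\mathbb R^{n\times n}$ means to find $X\in\mathbb R_+^{n\times r}$ with $A=XX^T$. Boţ and Nguyen approached this task in [4] by minimizing
$$\mathcal E(X):=\tfrac12\|A-XX^T\|_F^2\quad\text{over}\quad \mathcal D_A:=\{X\in\mathbb R_+^{n\times r}:\|X\|_F^2\le\operatorname{trace}(A)\}.$$
Their algorithm makes sense for any smooth function $f$ and compact set $\mathcal D$. It starts from $x_1=x_0\in\mathcal D$ and computes, for $k\ge1$,
$$\begin{aligned}
y_k&:=x_k+\alpha_k(x_k-x_{k-1}),\\
z_{k+1}&\in\mathbf{Pr}_{\mathcal D}\big(y_k-\gamma\nabla f(y_k)\big),\\
x_{k+1}&:=(1-\rho)x_k+\rho z_{k+1}.
\end{aligned}\tag{1.1}$$
Let $-\ell$ and $L$ be lower and upper bounds on the curvature of $f$, and let $\alpha_+:=\sup_k\alpha_k$. Convergence is proved in [4] for $\gamma=1/L$, $\alpha_k\in[0,1]$ and $\rho\in(0,1]$ under the condition [4, (3.10)]. This condition is equivalent to the pair of inequalities
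$$\alpha_++1-\frac1\rho<\sqrt{\frac{L}{L+\ell}},\tag{1.2}$$
$$\frac1\rho-1<\sqrt{\frac{L}{L+\ell}}.\tag{1.3}$$
The experiments in [4] favour inertial parameters close to $1$. Its final section asks whether the analysis can be extended to the parameters of FISTA [1], and which parameters are admissible when the ball in $\mathcal D_A$ is replaced by a sphere.

For $\rho=1$, condition (1.2) was obtained by Wen, Chen and Pong in [12]. Mukkamala, Ochs, Pock and Sabach used in [10] local versions of both curvature bounds to select the inertial parameter. Sufficient conditions for nonconvex constraints were given by Pock and Sabach in [11] and by Xu and Yin in [13]. More recently, Lapucci and Scuppa obtained convergence in [8] by adapting the step and the momentum in an inner loop. To our knowledge, it has not been determined whether the threshold in (1.2) is necessary, even for $\rho=1$.

Negative results for inertial methods usually come from cycles. Lessard, Recht and Packard found in [9] a cycle of the heavy ball method on a strongly convex function. Goujaud, Dieuleveut and Taylor developed in [5] a numerical search for cycles, and in [6] they studied heavy ball cycles on the roots of unity. We borrow from [6] the idea of placing the iterates on a regular polygon.

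In this paper we determine the threshold of (1.1) for $0<\gamma\le1/L$, $0<\rho\le1$ and every sequence $\alpha_k\in[0,1/\rho]$ with a limit $\alpha$. It depends on relaxation and inertia only through
$$\beta:=\alpha+1-1/\rho .$$
With $a:=1-\gamma L$ and $b:=1+\gamma\ell$, the critical values of $\beta$ are as follows.

| feasible sets | general objectives | quadratic objectives |
|---|---|---|
| convex and compact | the root in $(0,1)$ of $1+a(1-\beta)^2=b\beta^2$ | $(1+b)/(2b)$ |
| compact, with $\gamma<1/L$ | $\sqrt a/(\sqrt a+\sqrt b)$ | $1/2$ |

Below these values all cluster points are critical, and the iterates converge for semialgebraic data (Theorem 5). Above them there is a problem in $\mathbb R^4$ on which, for a whole cube of starting points, no cluster point is critical (Theorem 7). For $\gamma=1/L$ the first entry equals $\sqrt{L/(L+\ell)}$, so (1.2) is sharp. In contrast, (1.3) can be deleted if $\ell\le L$ or if $\{\alpha_k\}$ converges, although not in general.

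Sharpness refers to these classes of problems, and our examples do not use the set $\mathcal D_A$. However, for the objective $\mathcal E$ and the step size of [4], we exhibit a polytope inside $\mathcal D_A$ on which the algorithm fails with $\rho=1$ and $\alpha=0.9714$, while (1.2) allows $\alpha=0.9708$.

## 2 Preliminaries

### 2.1 Notations and standing assumptions

We fix $L,\ell>0$, $\gamma\in(0,1/L]$, $\rho\in(0,1]$ and $\{\alpha_k\}_{k\ge1}\subseteq[0,1/\rho]$. Thus $0\le a<1<b$. The set $\mathcal D\subseteq\mathbb R^N$ is nonempty and compact. We treat two settings together:

- $\nu=1$: the set $\mathcal D$ is convex;
- $\nu=0$: the set $\mathcal D$ need not be convex, and $\gamma<1/L$.

In both settings $\nu+a>0$. Put
$$\mathcal C:=\operatorname{conv}\mathcal D,\qquad \mathcal C_+:=\{x+t(x-x'):x,x'\in\mathcal C,\ 0\le t\le\alpha_+\},$$
so that $x_k\in\mathcal C$ and $y_k\in\mathcal C_+$. The problem $(f,\mathcal D)$ is *admissible* if $f:\mathbb R^N\to\mathbb R$ has a locally Lipschitz gradient and
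$$-\frac\ell2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2\quad\forall x\in\mathcal C,\ y\in\mathcal C_+.\tag{2.1}$$
A *quadratic objective* is a polynomial of degree at most two whose Hessian has its eigenvalues in $[-\ell,L]$.

The function
$$\Delta(t):=\nu+a(1-t)^2-bt^2$$
decreases strictly on $[0,1]$, and $\Delta(0)>0>\Delta(1)$. We denote its root in $(0,1)$ by $\beta_*$, and we set $\beta_q:=(\nu+b)/(2b)$. Since $a<b$, we have $\Delta(\beta_q)<\nu+b-2b\beta_q=0$. Hence $\beta_*<\beta_q<1$.

### 2.2 Variational analysis tools

Let $\mathbf N_{\mathcal D}$ be the limiting normal cone. Its graph is closed, and $p-z\in\mathbf N_{\mathcal D}(z)$ whenever $z\in\mathbf{Pr}_{\mathcal D}(p)$. For $z\in\mathcal D$ put
$$\sigma(z):=\operatorname{dist}\big(0,\nabla f(z)+\mathbf N_{\mathcal D}(z)\big).$$
A point $z$ is *critical* if $z\in\mathcal D$ and $\sigma(z)=0$.

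We use the nonsmooth Łojasiewicz inequality [2, Theorem 3.1], made uniform by compactness. If $f$ and $\mathcal D$ are semialgebraic and $E\in\mathbb R$, then there are $\vartheta\in[1/2,1)$ and $C,\varepsilon>0$ such that
$$|\gamma f(z)-E|^\vartheta\le C\sigma(z)\quad\text{for all }z\in\mathcal D\text{ with }|\gamma f(z)-E|<\varepsilon.\tag{2.2}$$

### 2.3 A reformulation of the algorithm

Set $z_1:=x_1$ and
$$v_k:=x_k-x_{k-1},\qquad d_k:=z_{k+1}-z_k,\qquad\beta_k:=\alpha_k+1-1/\rho.$$
Then $z_k-x_k=(1/\rho-1)v_k$, which gives
$$y_k=z_k+\beta_kv_k,\qquad v_{k+1}=(1-\rho)v_k+\rho d_k,\qquad z_{k+1}-y_k=\frac{v_{k+1}}\rho-\alpha_kv_k.\tag{2.3}$$
The second relation implies
$$\frac{\|v_k\|^2-\|v_{k+1}\|^2}\rho=\|v_k\|^2-\|d_k\|^2+(1-\rho)\|d_k-v_k\|^2.\tag{2.4}$$

Let $h:=\frac12\|\cdot\|^2-\gamma f$. The point projected in step $k$ is $p_k:=\nabla h(y_k)$. Condition (2.1) says that $B(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ satisfies
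$$\frac a2\|x-y\|^2\le B(x,y)\le\frac b2\|x-y\|^2\quad\forall x\in\mathcal C,\ y\in\mathcal C_+.\tag{2.5}$$
Since $z_{k+1}$ is a projection of $p_k$,
$$S_k(x):=\tfrac12\|x-p_k\|^2-\tfrac12\|z_{k+1}-p_k\|^2\ge\frac\nu2\|x-z_{k+1}\|^2\quad\forall x\in\mathcal D.\tag{2.6}$$
Finally, $\gamma f(x)+B(x,y_k)-\frac12\|x-p_k\|^2$ does not depend on $x$, so
$$\gamma f(x)-\gamma f(z_{k+1})=S_k(x)+B(z_{k+1},y_k)-B(x,y_k)\quad\forall x\in\mathbb R^N.\tag{2.7}$$

## 3 The exact range of the parameters

### 3.1 Convergence below the threshold

In this subsection $(f,\mathcal D)$ is admissible, and $C$ denotes positive constants independent of $k$. We call a bounded real sequence $\{E_k\}$ a *Lyapunov sequence* if, for all large $k$,
$$\|v_k\|^2+\|v_{k+1}\|^2+|E_k-\gamma f(z_{k+1})|\le C(E_k-E_{k+1}).\tag{3.1}$$
The first lemma is a version of the usual finite length argument (see [3, 4]).

**Lemma 1.** *If a Lyapunov sequence exists, then $\sum_k\|v_k\|^2<+\infty$ and every cluster point of $\{x_k\}$ is critical. If, in addition, $f$ and $\mathcal D$ are semialgebraic, then $\{x_k\}$ converges.*

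*Proof.* The sequence $E_k$ eventually decreases to a limit $E$, so summing (3.1) gives the first claim. We have $x_k-z_k\to0$ and, by (2.3),
$$\gamma\sigma(z_{k+1})\le\|\nabla h(z_{k+1})-p_k\|\le C(\|v_k\|+\|v_{k+1}\|).\tag{3.2}$$
Hence all cluster points are critical.

For large $k$ put $\zeta_k:=E_k-E$ and $e_k:=(E_k-E_{k+1})^{1/2}$. For semialgebraic data, (2.2), (3.1) and (3.2) give $\zeta_k^\vartheta\le C(e_k+e_k^{2\vartheta})\le Ce_k$. If some $\zeta_k$ vanishes, then $\{x_k\}$ is eventually constant. Otherwise, by concavity,
$$\zeta_k^{1-\vartheta}-\zeta_{k+1}^{1-\vartheta}\ge(1-\vartheta)\zeta_k^{-\vartheta}e_k^2\ge e_k/C.$$
Thus $\sum_ke_k<+\infty$, and so $\sum_k\|v_k\|<+\infty$. $\square$

We give three constructions of Lyapunov sequences. For general objectives, the first one is the estimate of [12] and [4, Lemma 6], keeping the additional term produced by a short step.

**Lemma 2.** *A Lyapunov sequence exists if $\limsup_k|\beta_k|<\beta_*$. For a quadratic objective it suffices that $\limsup_k|\beta_k|<\beta_q$.*

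*Proof.* Let $\lambda\in(0,1)$ satisfy $|\beta_k|\le\lambda$ for all large $k$, and put $M:=b\lambda^2+a\lambda(1-\lambda)$. We apply (2.5)–(2.7) with $x=z_k$, and then the identity
$$\|d-u\|^2=(1-\lambda)\|d\|^2-\Big(\frac1\lambda-1\Big)\|u\|^2+\frac1\lambda\|\lambda d-u\|^2.$$
This gives
$$\begin{aligned}
2\gamma\big(f(z_k)-f(z_{k+1})\big)&\ge\nu\|d_k\|^2+a\|d_k-\beta_kv_k\|^2-b\beta_k^2\|v_k\|^2\\
&\ge(\Delta(\lambda)+M)\|d_k\|^2-M\|v_k\|^2+\frac a\lambda\|\lambda d_k-\beta_kv_k\|^2.
\end{aligned}$$
For $\varepsilon\ge0$ let $E_k:=\gamma f(z_k)+\frac{M+\varepsilon}{2\rho}\|v_k\|^2$. By (2.4),
$$\begin{aligned}
2(E_k-E_{k+1})\ge{}&(\Delta(\lambda)-\varepsilon)\|d_k\|^2+\varepsilon\|v_k\|^2\\
&+\frac a\lambda\|\lambda d_k-\beta_kv_k\|^2+M(1-\rho)\|d_k-v_k\|^2.
\end{aligned}\tag{3.3}$$
Choose $\lambda<\beta_*$ and $\varepsilon:=\Delta(\lambda)/2$. Then (3.1) follows, because $v_{k+1}$ is a convex combination of $v_k$ and $d_k$, and $E_k-\gamma f(z_{k+1})=E_k-E_{k+1}+O(\|v_{k+1}\|^2)$.

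For a quadratic objective, let $H$ be the Hessian of $h$, and write $\|u\|_H^2:=\langle Hu,u\rangle$. Since $H$ is positive semidefinite, (2.7) gives
$$\begin{aligned}
2\gamma\big(f(z_k)-f(z_{k+1})\big)&\ge\nu\|d_k\|^2+\|d_k\|_H^2-2\beta_k\langle Hd_k,v_k\rangle\\
&\ge\nu\|d_k\|^2+(1-\lambda)\|d_k\|_H^2-\lambda\|v_k\|_H^2.
\end{aligned}$$
Identity (2.4) also holds for $\|\cdot\|_H$. Hence $E_k:=\gamma f(z_k)+\frac1{2\rho}(\lambda\|v_k\|_H^2+\varepsilon\|v_k\|^2)$ satisfies
$$2(E_k-E_{k+1})\ge(\nu-\varepsilon)\|d_k\|^2+(1-2\lambda)\|d_k\|_H^2+\varepsilon\|v_k\|^2.$$
The eigenvalues of $H$ lie in $[a,b]$, so $\nu I+(1-2\lambda)H$ is positive definite for $\lambda<\beta_q$. A small $\varepsilon>0$ gives (3.1) as before. $\square$

When $\beta<0$, the extrapolated point is eventually an average of earlier projections. The second construction uses this fact, and it does not depend on the size of $\ell$.

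**Lemma 3.** *A Lyapunov sequence exists if $\alpha_k\to\alpha$ and $\beta<0$.*

*Proof.* Here $\rho<1$ and $\mu:=\alpha\rho/(1-\rho)\in[0,1)$. Put
$$u_k:=x_k+\alpha v_k=(1-\mu)x_k+\mu z_k\in\mathcal C.$$
Its increment $s_k:=u_{k+1}-u_k$ satisfies
$$s_k=(1-\mu)\rho(z_{k+1}-x_k)+\mu d_k=(1+\alpha)v_{k+1}-\alpha v_k.\tag{3.4}$$

Define $q_1:=\frac12\|z_1\|^2$ and $q_{k+1}:=(1-\rho)q_k+\frac\rho2\|z_{k+1}\|^2$. Then $(x_k,q_k)$ is a convex combination of the pairs $(z_i,\frac12\|z_i\|^2)$ with $i\le k$. Averaging (2.6) with these weights yields
$$T_k:=q_k-\tfrac12\|z_{k+1}\|^2-\langle p_k,x_k-z_{k+1}\rangle\ge\frac\nu2\|x_k-z_{k+1}\|^2.$$
Since $(1-\mu)\rho+\mu\le1$, the first expression in (3.4) gives
$$R_k:=(1-\mu)\rho T_k+\mu S_k(z_k)\ge\frac\nu2\|s_k\|^2.$$

Let $V_k:=(1-\mu)q_k+\frac\mu2\|z_k\|^2-h(u_k)$. Substituting the definitions, we obtain
$$V_k-V_{k+1}=R_k+B(u_{k+1},u_k)+\langle\nabla h(u_k)-p_k,s_k\rangle,\tag{3.5}$$
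$$V_k-\gamma f(z_{k+1})=(1-\mu)T_k+\mu S_k(z_k)+B(z_{k+1},y_k)-B(u_k,y_k).\tag{3.6}$$
We have $\|\nabla h(u_k)-p_k\|\le C|\alpha_k-\alpha|\,\|v_k\|$. Moreover, the second expression in (3.4) gives $\|s_k\|^2\ge(1+\alpha)\|v_{k+1}\|^2-\alpha\|v_k\|^2$.

Set $c:=(\nu+a)/4>0$ and $E_k:=V_k+c(\alpha+\frac12)\|v_k\|^2$. As $\frac12R_k+B(u_{k+1},u_k)\ge c\|s_k\|^2$, it follows from (3.5) that
$$E_k-E_{k+1}\ge\tfrac12R_k+\big(\tfrac c2-o(1)\big)\big(\|v_k\|^2+\|v_{k+1}\|^2\big).$$
By (3.6), $|E_k-\gamma f(z_{k+1})|\le R_k/\rho+C(\|v_k\|^2+\|v_{k+1}\|^2)$. This proves (3.1). $\square$

**Lemma 4.** *A Lyapunov sequence exists if $\nu=1$ and $b\alpha_+^2<2/\rho-1$.*

*Proof.* Now $x_k\in\mathcal D$, so $G_k:=\langle p_k-z_{k+1},z_{k+1}-x_k\rangle\ge0$. We have
$$S_k(x_k)=G_k+\frac{\|v_{k+1}\|^2}{2\rho^2},\qquad S_k(x_{k+1})=(1-\rho)G_k+\frac{(1-\rho)^2\|v_{k+1}\|^2}{2\rho^2}.$$
Subtracting (2.7) at $x_{k+1}$ from (2.7) at $x_k$ gives
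$$\gamma f(x_k)-\gamma f(x_{k+1})\ge\rho G_k+\frac12\Big(\frac2\rho-1\Big)\|v_{k+1}\|^2-\frac{b\alpha_+^2}2\|v_k\|^2.$$
Take $E_k:=\gamma f(x_k)+\frac M2\|v_k\|^2$ with $b\alpha_+^2<M<2/\rho-1$. Then $E_k-E_{k+1}$ is at least a positive multiple of $G_k+\|v_k\|^2+\|v_{k+1}\|^2$. By (2.7) at $x_k$, a multiple of this sum also bounds $|E_k-\gamma f(z_{k+1})|$. $\square$

**Theorem 5.** *Let $(f,\mathcal D)$ be admissible, and let $\{x_k\}$ be generated by (1.1). Assume one of the following:*

*(i) $\alpha_k\to\alpha$ and $\beta<\beta_*$;*

*(ii) $\alpha_k\to\alpha$, $\beta<\beta_q$, and $f$ is a quadratic objective;*

*(iii) $\nu=1$, $\gamma\ell\le1$, $\alpha_+\le1$ and $\alpha_++1-1/\rho<\beta_*$.*

*Then every cluster point of $\{x_k\}$ is critical. If $f$ and $\mathcal D$ are semialgebraic, then $\{x_k\}$ converges.*

*The statement on cluster points also holds for $\alpha_k\equiv\alpha$ and $\beta=\beta_*$, provided (2.1) holds for all $x$ in a neighbourhood of $\mathcal C$.*

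*Proof.* In cases (i)–(iii) we apply Lemma 1. For (i) and (ii), a Lyapunov sequence comes from Lemma 2 if $\beta\ge0$, and from Lemma 3 if $\beta<0$. For (iii), Lemma 2 applies if $1/\rho-1<\beta_*$. Otherwise, since $\beta_*\ge b^{-1/2}$ and $b\le2$,
$$2/\rho-1\ge1+2\beta_*\ge1+\sqrt2>b\alpha_+^2,$$
and Lemma 4 applies.

Now let $\beta_k\equiv\beta_*$, and use (3.3) with $\lambda=\beta_*$ and $\varepsilon=0$. If $a>0$ or $\rho<1$, it follows that $v_{k+1}-v_k=\rho(d_k-v_k)\to0$. For every fixed $j\ge1$ we then have $jv_k=x_{k+j}-x_k+o(1)$, so $\limsup_k\|v_k\|\le\operatorname{diam}(\mathcal C)/j$. Thus $v_k\to0$, and (3.2) shows that all cluster points are critical.

If $a=0$ and $\rho=1$, then $x_k=z_k$. In deriving (3.3) we estimated $B(z_{k+1},y_k)$ from below by zero. Keeping this term shows that it is summable. Let $(z_{k+1},y_k)\to(\bar z,\bar y)$ along a subsequence. Then $B(\bar z,\bar y)=0$, while $B(\cdot,\bar y)\ge0$ near $\bar z$. Hence $\nabla h(\bar z)=\nabla h(\bar y)$. Therefore $\bar z\in\mathbf{Pr}_{\mathcal D}(\nabla h(\bar z))$, and $\bar z$ is critical. $\square$

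### 3.2 A stable cycle in the plane

We identify $\mathbb R^2$ with $\mathbb C$. For an integer $K\ge3$ let $\theta:=2\pi/K$ and $\omega:=e^{\mathrm i\theta}$. If the projections run through the points $\omega^j$, the corresponding periodic iterates and extrapolated points are
$$\bar x_j:=\rho\sum_{i\ge0}(1-\rho)^i\omega^{j-i}=\frac{\rho\,\omega^j}{1-(1-\rho)\omega^{-1}},\qquad\bar y_j:=\bar x_j+\alpha(\bar x_j-\bar x_{j-1}).$$
Here and below $0^0:=1$. As $K\to+\infty$ we have $\bar x_0-\bar x_{-1}=\mathrm i\theta+O(\theta^2)$. The relations (2.3) therefore give
$$\bar y_0=1+\mathrm i\beta\theta+O(\theta^2),\qquad\omega^{j+1}-\bar y_j=\Big(\frac\omega\rho-\alpha\Big)(\bar x_j-\bar x_{j-1})\ne0.\tag{3.7}$$

Extrapolation thus covers a fraction $\beta$ of the way to the next vertex. The rest must be supplied jointly by the gradient and by the projection. To make the estimates of Lemma 2 nearly tight, we give $h$ tangential curvature close to $b$ between $\omega^j$ and $\bar y_j$, and close to $a$ between $\bar y_j$ and $\omega^{j+1}$.

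**Lemma 6.** *Let $\alpha\in[0,1/\rho]$ and $\beta>\beta_*$. There exist $K\ge3$, $\eta>0$, a polynomial $f_0$ on $\mathbb R^2$, and a subset $P$ of the disc of radius $2$ about the origin with the following properties, where $h_0:=\frac12\|\cdot\|^2-\gamma f_0$:*

*(i) $P$ is a convex polygon if $\nu=1$, and a union of $K$ disjoint closed segments if $\nu=0$;*

*(ii) the eigenvalues of $\nabla^2f_0(\xi)$ lie in $[-\ell,L]$ for $\|\xi\|\le7/\rho$;*

*(iii) $\mathbf{Pr}_P(p)=\{\omega^{j+1}\}$ whenever $\|p-\nabla h_0(\bar y_j)\|\le\eta$;*

*(iv) none of the points $\bar x_j$ is critical for $(f_0,P)$.*

*If $\beta>\beta_q$, one can take $f_0(\xi)=-\frac\ell2\|\xi-\xi_0\|^2$ for some $\xi_0\in\mathbb R^2$.*

*Proof.* **Step 1: the profile.** We have $\beta\le1$ and $\Delta(\beta)<0$. Choose $a<a'<b'<b$ with $b'\beta^2>\nu+a'(1-\beta)^2$, and put $s:=(1-\beta)a'+\beta b'$. Let $\psi$ be a $1$-periodic $C^1$ function with
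$$\psi''=b'-s\ \text{ on }(0,\beta),\qquad\psi''=a'-s\ \text{ on }(\beta,1).$$
Such a function exists because the prescribed second derivative has mean zero. Its derivative is a triangular wave of mean zero, so $\psi'(\beta)=\beta(b'-s)/2$.

The number $\kappa:=s(1-\beta)-\psi'(\beta)$ satisfies
$$\kappa=(1-\beta)\Big(a'+\frac{\beta(b'-a')}2\Big)\ge0,\qquad s-\nu-2\kappa=b'\beta^2-a'(1-\beta)^2-\nu>0.$$
We replace $\psi$ by a sufficiently close mollification, and redefine $\kappa$ accordingly. Then $\psi$ is smooth and $1$-periodic, and
$$a'\le s+\psi''\le b',\qquad2|\kappa|<s-\nu.\tag{3.8}$$

**Step 2: the objective.** Fix a smooth function $\chi$ with compact support in $(0,+\infty)$ such that $0\le\chi(r)\le r^2$ and $\chi(1)=1$. Define
$$h_0(re^{\mathrm i\varphi}):=\frac s2r^2+\theta^2\chi(r)\,\psi(\varphi/\theta).$$
This function is smooth and invariant under multiplication by $\omega$. In the polar frame its Hessian equals
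$$\operatorname{diag}\Big(s,\ s+\frac{\chi(r)}{r^2}\psi''(\varphi/\theta)\Big)+O(\theta),$$
uniformly on the plane. For large $K$ its eigenvalues therefore lie in a compact subinterval of $(a,b)$.

If $\beta>\beta_q$, we instead take $s:=b$ and $\psi:=0$. Then $h_0=\frac b2\|\cdot\|^2$ and $\kappa=b(1-\beta)$, so the second inequality in (3.8) still holds.

In both cases (3.7) gives $\nabla h_0(\bar y_0)=s+\mathrm i\theta(s\beta+\psi'(\beta))+O(\theta^2)$. By rotational symmetry,
$$\omega^{-j}\nabla h_0(\bar y_{j-1})-\nu=s-\nu-\mathrm i\kappa\theta+O(\theta^2).$$
By (3.8), for large $K$ this number is nonzero and its argument has modulus less than $\theta/2$. We fix such a $K$. Then
$$\langle\nabla h_0(\bar y_{j-1})-\nu\omega^j,\ \omega^i-\omega^j\rangle<0\quad\text{whenever }\omega^i\ne\omega^j.\tag{3.9}$$

In the nonquadratic case we now replace $h_0$ by a polynomial that is sufficiently close to it in the $C^2$ norm on the disc of radius $7/\rho$. This preserves (3.9) and the Hessian bounds on that disc, so (ii) holds.

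**Step 3: the feasible set.** Put
$$n_j:=\nabla h_0(\bar y_{j-1})-\omega^j,\qquad n_j':=\nabla h_0(\omega^j)-\omega^j=-\gamma\nabla f_0(\omega^j).$$
These vectors differ, because $h_0$ is strictly convex on the disc and $\bar y_{j-1}\ne\omega^j$. Adding a linear function $\langle c,\cdot\rangle$ to $h_0$ translates both by $c$, and the translates are linearly dependent only for $c$ on a line.

We add such a function, with $c$ small enough to preserve (3.9) and outside finitely many lines and points. We may then assume that, for all $j$, the vectors $n_j,n_j'$ are linearly independent and $\nabla f_0(\bar x_j)\ne0$. In the quadratic case $f_0$ has the stated form, up to an irrelevant constant.

Choose unit vectors $\tau_j$ with $\langle n_j,\tau_j\rangle<0<\langle n'_j,\tau_j\rangle$. For small $\varepsilon>0$ let
$$P_0:=\bigcup_{j=1}^K[\omega^j,\omega^j+\varepsilon\tau_j].$$
Set $P:=\operatorname{conv}P_0$ if $\nu=1$, and $P:=P_0$ if $\nu=0$.

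Let $p$ be close to $\nabla h_0(\bar y_{j-1})$. Then $\langle p-\omega^j,\tau_j\rangle<0$, so $\omega^j$ is the projection of $p$ onto the $j$-th segment. If $\nu=0$, (3.9) says that $\omega^j$ is strictly closer to $p$ than the other roots of unity, and hence than the other segments. If $\nu=1$, it gives $\langle p-\omega^j,z-\omega^j\rangle<0$ for all $z$ in the other segments. This proves (iii).

If $\rho=1$, then $\bar x_j=\omega^j$. The set $P$ is convex near this point and $\tau_j$ is a feasible descent direction, so the point is not critical. If $\rho<1$, then $\bar x_j$ is a convex combination of all the roots of unity with positive weights. For $\nu=1$ it is an interior point of $P$ with nonzero gradient. For $\nu=0$ and small $\varepsilon$ it does not belong to $P$. This proves (iv). $\square$

### 3.3 Reaching the cycle from rest

A cycle alone does not refute convergence of (1.1), since the algorithm starts with zero velocity and its early inertial parameters are arbitrary. We add two coordinates which act as a clock. They force finitely many projections onto prescribed points, after which they stop moving. The objective is linear in these coordinates.

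**Theorem 7.** *Let $\alpha_k\to\alpha$ and $\beta>\beta_*$. There is an admissible problem $(f,\mathcal D)$ in $\mathbb R^4$ such that:*

*(i) $f$ is a polynomial, and (2.1) holds for all $x,y$ in a neighbourhood of $\mathcal C_+$;*

*(ii) $\mathcal D$ contains $[-1,1]^4$, and it is a polytope if $\nu=1$ and a finite union of polytopes if $\nu=0$;*

*(iii) for every $x_1=x_0\in[-1,1]^4$, the sequence $\{x_k\}$ approaches a cycle of $K\ge3$ distinct points, none of which is critical.*

*Statement (iii) remains true for every objective whose gradient is sufficiently close to $\nabla f$, uniformly on $\mathcal C_+$. If $\beta>\beta_q$, one can take*
$$f(\xi,w)=-\frac\ell2\|\xi-\xi_0\|^2+\langle c,w\rangle,\qquad(\xi,w)\in\mathbb R^2\times\mathbb R^2,\quad c\ne0.\tag{3.10}$$

*Proof.* Take $K,\eta,f_0,P$ from Lemma 6.

**Step 1: the length of the initial phase.** Run (1.1) on the real line, from $0$, with $-\gamma\nabla f\equiv1$. Denote the points $z_k$ of this run by $t_k$. Its velocities satisfy $v_{k+1}=\rho(\alpha_kv_k+1)>0$. Hence $t_1=0$, $t_k\ge1$ for $k\ge2$, and $t_{k+1}-t_k=\beta_kv_k+1$. Since $\beta_k\to\beta>0$, there is $k_0\ge2$ such that
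$$\beta_k>0\quad\text{and}\quad t_k>t_i\qquad\text{whenever }k>k_0\text{ and }i<k.\tag{3.11}$$

Next suppose that $\|\xi_{k_0}\|\le2$ and $\xi_i=(1-\rho)\xi_{i-1}+\rho\omega^i$ for $k_0<i\le k$. Then $\|\xi_i-\bar x_i\|\le3(1-\rho)^{i-k_0}$. Since $\alpha_k\to\alpha$, there is $m\ge k_0+2$, independent of $\xi_{k_0}$, such that for $k\ge m-1$ these relations imply
$$\big\|\nabla h_0\big(\xi_k+\alpha_k(\xi_k-\xi_{k-1})\big)-\nabla h_0(\bar y_k)\big\|\le\eta/2.\tag{3.12}$$

**Step 2: the clock.** Run (1.1) in the plane, from $0$, with $-\gamma\nabla f\equiv g:=(1,1)$, on the disc with centre $(0,-R)$ and radius $R$. Write $w_k$, $\hat v_k$ and $\hat p_k$ for the points $z_k$, $v_k$ and $p_k$ of this run, up to the computation of $w_m$.

As $R\to+\infty$, the projection onto the disc converges locally uniformly to the projection onto the lower half-plane. Hence $w_k\to(t_k,0)$ for $k\le m$, $\hat p_k\to(t_{k+1},1)$ for $k<m$, and $\hat v_m$ tends to a positive multiple of $(1,0)$. By (3.11), we can fix $R$ so large that:

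- the points $w_1=0,w_2,\dots,w_m$ lie on the boundary circle, and $\hat p_k-w_{k+1}$ is a nonzero outer normal at $w_{k+1}$ for $k<m$;
- each of $w_1,w_{k_0+1},\dots,w_m$ occurs only once in the list $w_1,\dots,w_m$;
- $\langle g,w_i-w_m\rangle<0$ and $\langle\hat v_m,w_i-w_m\rangle<0$ for all $i<m$.

We continue the run by prescribing $w_k:=w_m$ for $k>m$. By (2.3),
$$\hat p_k=w_m+g+\beta_k(1-\rho)^{k-m}\hat v_m\qquad\forall k\ge m.$$
Thus $\{\hat p_k\}$ is bounded. The first and third properties above give $c_0>0$ such that
$$\langle\hat p_k-w_{k+1},w_i-w_{k+1}\rangle\le-c_0\quad\text{for all }k\ge1,\ i\le m\text{ with }w_i\ne w_{k+1}.\tag{3.13}$$

**Step 3: the problem.** For a large number $\Lambda$ define the pieces
$$\mathcal D_i:=\begin{cases}[-1,1]^4,&i=1,\\ \{(0,\Lambda w_i)\},&2\le i\le k_0,\\ \{(\omega^i,\Lambda w_i)\},&k_0<i<m,\\ P\times\{\Lambda w_m\},&i=m.\end{cases}$$
Let $\mathcal D$ be their union if $\nu=0$, and the convex hull of their union if $\nu=1$. Let
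$$f(\xi,w):=f_0(\xi)-\frac\Lambda\gamma\langle g,w\rangle.$$
The first components $\xi$ of points of $\mathcal C$ have norm at most $2$, and those of points of $\mathcal C_+$ have norm at most $6/\rho$. Hence (i) and (ii) hold, and (3.10) holds in the quadratic case.

Let $x_1=x_0\in[-1,1]^4$. We claim that
$$z_k=(0,\Lambda w_k)\ \text{ for }2\le k\le k_0,\qquad z_k=(\omega^k,\Lambda w_k)\ \text{ for }k>k_0.\tag{3.14}$$
Suppose that this holds up to the index $k\ge1$. Then $p_k=(0,\Lambda\hat p_k)+O(1)$, with a bound independent of $k$, $\Lambda$ and $x_0$. Let $z=(\xi,\Lambda w_{k+1})$ with $\|\xi\|\le2$, and let $z'\in\mathcal D_i$ with $w_i\ne w_{k+1}$. By (3.13),
$$\langle p_k-z,z'-z\rangle\le-c_0\Lambda^2+O(\Lambda)<0,\tag{3.15}$$
once $\Lambda$ has been fixed sufficiently large.

If $k+1<m$, all pieces with $w_i=w_{k+1}$ consist of the single point prescribed in (3.14). By (3.15), this point is the unique projection of $p_k$, both onto the union of the pieces and onto its convex hull.

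If $k+1\ge m$, then (3.12) and Lemma 6 (iii) show that $z:=(\omega^{k+1},\Lambda w_m)$ is the unique projection of $p_k$ onto $\mathcal D_m$. By (3.15), all other pieces are farther from $p_k$, which settles the case $\nu=0$. For $\nu=1$, the inequality $\langle p_k-z,z'-z\rangle\le0$ holds on the convex set $\mathcal D_m$ and on all other pieces, and hence on $\mathcal D$. This proves (3.14).

It follows that $x_k-(\bar x_k,\Lambda w_m)\to0$. If $(\bar x_j,\Lambda w_m)$ were critical, then $\bar x_j$ would be critical for $(f_0,P)$. Indeed, for $\nu=1$ the set $\mathcal D_m$ is a convex subset of $\mathcal D$ containing this point, and for $\nu=0$ the other pieces are at positive distance from the plane $\mathbb R^2\times\{\Lambda w_m\}$. Lemma 6 (iv) now gives (iii).

Finally, changing the gradient by at most $\eta/(2\gamma)$ changes each $p_k$ by at most $\eta/2$, so the induction is unaffected. Noncriticality of the finitely many cluster points is also preserved under small changes of the gradient. $\square$

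**Remark 8.** If the polynomial approximation in Lemma 6 is omitted, $f$ is a $C^\infty$ function whose Hessian has its eigenvalues in $[-\ell,L]$ on all of $\mathbb R^4$. It is then the difference of the convex functions $\frac L{L+\ell}(f+\frac\ell2\|\cdot\|^2)$ and $\frac\ell{L+\ell}(\frac L2\|\cdot\|^2-f)$, whose gradients have Lipschitz constants $L$ and $\ell$. Hence the example also belongs to the setting of [12].

## 4 Particular instances

### 4.1 General objectives

**Example 1 (the step size $1/L$).** For convex sets and $\gamma=1/L$,
$$\beta_*=\sqrt{\frac L{L+\ell}},\qquad\beta_q=\frac12\Big(1+\frac L{L+\ell}\Big).$$
These are the geometric and the arithmetic mean of $1$ and $L/(L+\ell)$. Consider a constant $\alpha\in[0,1/\rho]$ and the problems for which (2.1) holds on a neighbourhood of $\mathcal C_+$. By Theorems 5 and 7, all cluster points of all runs on all these problems are critical if and only if
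$$\alpha+1-\frac1\rho\le\sqrt{\frac L{L+\ell}}.$$

The parameters of FISTA give $\rho=1$ and $\beta=1>\beta_q$. For every $\ell>0$ and every $\gamma\le1/L$, they therefore fail for some quadratic objective on a polytope in $\mathbb R^4$.

**Example 2 (oscillating inertial parameters).** The restriction on $\gamma\ell$ in Theorem 5 (iii) cannot simply be omitted. Let $\gamma=1/L$ and $\rho=1/2$, and let $\alpha_k=0$ for odd $k$ and $\alpha_k=1$ for even $k$. Then (1.2) holds for every $\ell$.

Let $\mathcal D$ be the standard simplex in $\mathbb R^4$, with vertices $e_k$ indexed modulo $4$. Put $\tilde x_k:=(8e_k+4e_{k-1}+2e_{k-2}+e_{k-3})/15$ and
$$g_k:=\begin{cases}4e_k+6e_{k+1},&k\text{ odd},\\8e_k+10e_{k+1}-26(e_{k+2}+e_{k+3}),&k\text{ even}.\end{cases}$$
The largest entry of $g_k$ exceeds the others by at least $2$, so $g_k$ projects onto $e_{k+1}$.

Let $i$ run through $k,\dots,k+3$. For odd $k$ the numbers $15\langle g_i,\tilde x_k\rangle$ are $38,-284,32,34$. For even $k$ the numbers $\langle g_i,e_k\rangle$ are $8,0,-26,6$. In both cases the maximum is attained only at $i=k$.

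Let $h$ be the Moreau envelope of $\max_i\langle g_i,\cdot\rangle$ with a small parameter $t\in(0,1)$. Then $\nabla h(\tilde x_k)=g_k$ for odd $k$, and $\nabla h(e_k)=g_k$ for even $k$. The objective $f:=L(\frac12\|\cdot\|^2-h)$ is semialgebraic and admissible with $\ell=L(1/t-1)$.

Since $y_k=x_k$ for odd $k$ and $y_k=z_k$ for even $k$, the run from $x_1=x_0=\tilde x_1$ satisfies $x_k=\tilde x_k$ for all $k\ge1$. It does not converge, and its odd iterates are not critical.

### 4.2 Factorization of completely positive matrices

Let $\alpha_k\in[0,1]$. By [4, Proposition 2 and the proof of Lemma 4], the function $\mathcal E$ satisfies the inequalities in (2.1) with
$$\ell=2\|A\|_2,\qquad L=2\big[(3+8\alpha_++6\alpha_+^2)\operatorname{trace}(A)-\lambda_{\min}(A)\big],\tag{4.1}$$
whenever $\|x\|_F\le\sqrt{\operatorname{trace}(A)}$ and $\|y\|_F\le(1+2\alpha_+)\sqrt{\operatorname{trace}(A)}$.

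**Example 3 (no lower bound on $\rho$).** In (4.1) we have $\ell\le2\operatorname{trace}(A)\le L$. By Theorem 5 (iii), the algorithm of [4] converges to a critical point under (1.2) alone, for every sequence $\{\alpha_k\}\subseteq[0,1]$.

**Example 4 (the sphere).** Replace the ball in $\mathcal D_A$ by its boundary sphere, as suggested in [4, Section 5]. Let $\gamma<1/L$ and $\alpha_k\to\alpha$. By Theorem 5 (i) with $\nu=0$, the iterates converge to a critical point if
$$\alpha+1-\frac1\rho<\frac{\sqrt{1-\gamma L}}{\sqrt{1-\gamma L}+\sqrt{1+2\gamma\|A\|_2}}.$$
For $\rho\le1/2$ this covers every convergent sequence in $[0,1]$, including the inertial parameters of FISTA.

**Example 5 (failure for the factorization objective on a subset of $\mathcal D_A$).** Let $A=\operatorname{diag}(1,0)$, $r=3$ and $\alpha_k\equiv\alpha$. Then (4.1) gives $\ell=2$ and $L=6+16\alpha+12\alpha^2$. For $\gamma=1/L$ and $\nu=1$, the condition $\beta>\beta_q$ reads
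$$\frac1\rho-\alpha<\frac1{8+16\alpha+12\alpha^2}.\tag{4.2}$$
Assume (4.2), and take the problem $(f,\mathcal D)$ of Theorem 7 with $f$ as in (3.10).

In terms of the rows $X_1,X_2$ of $X$,
$$\mathcal E(X)=\tfrac12(1-\|X_1\|^2)^2+\langle X_1,X_2\rangle^2+\tfrac12\|X_2\|^4.$$
Let $e:=(1,1,1)/\sqrt3$. Choose linear isometries $U,V:\mathbb R^2\to\mathbb R^3$ such that $U$ has range $e^\perp$ and $Vc=\|c\|e$. For $\delta>0$ put $t:=4\delta^3/\|c\|$, and let $\Phi(\xi,w)$ be the matrix with rows
$$\delta e+tU(\xi-\xi_0)\quad\text{and}\quad\delta e+tVw.$$
For small $\delta$, the polytope $\Phi(\mathcal D)$ is contained in $\mathcal D_A$.

At the matrix with both rows equal to $\delta e$, the first row of $\nabla\mathcal E$ is parallel to $e$, and the second equals $4\delta^3e$. Within distance $O(\delta)$ of the origin, $\nabla^2\mathcal E=\operatorname{diag}(-2I,0)+O(\delta^2)$. Consequently, the gradient of $f_\delta:=t^{-2}\mathcal E\circ\Phi$ converges to $\nabla f$ uniformly on bounded sets as $\delta\to0$.

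The map $\Phi$ carries runs and critical points of $(f_\delta,\mathcal D)$ bijectively to those of $(\mathcal E,\Phi(\mathcal D))$, with the same step size. By Theorem 7, for small $\delta$ the algorithm for $(\mathcal E,\Phi(\mathcal D))$ has no critical cluster point, for a relatively open set of starting points.

For $\rho=1$, condition (4.2) holds for all $\alpha\in[0.9714,1]$, whereas (1.2) holds for $\alpha=0.9708$. For this matrix, an analysis that applies to all closed convex subsets of $\mathcal D_A$ can therefore raise the bound on $\alpha$ by less than $6\cdot10^{-4}$.

## 5 Further perspectives

We have not determined the threshold for the particular pair $(\mathcal E,\mathcal D_A)$. Example 5 shows that a substantial improvement of (1.2) for all matrices $A$ has to use more about $\mathcal D_A$ than its convexity and its radius.

For the general class, we do not know whether the whole sequence converges for semialgebraic data when $\beta=\beta_*$. The exact range for oscillating inertial parameters and large $\gamma\ell$ is also open, and by Example 2 it is smaller than the range for constant parameters. Finally, for $\gamma>1/L$ the function $h$ need not be convex, so our estimates no longer apply. Sufficient conditions in that regime, for unconstrained problems, can be found in [7].
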